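# Collapse and recovery of reciprocity with limited payoff memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Reciprocal strategies can spread by imitation even when individuals judge them by a few recent payoffs. The evidence for this comes from simulations and from stability tests against a single defector. Here we determine the long-run outcome in large populations of size $N$. We consider reactive strategies in arbitrarily long donation games, with rare and uniformly distributed mutations. If individuals remember one payoff and the selection strength exceeds an explicit multiple of $\log N$, the cooperation rate tends to zero, however large the benefit. This includes the rule "imitate whoever did better", under which cooperation had appeared to be stable. In contrast, suppose individuals remember the last payoffs of $n$ games, for any fixed $n\ge1$. If the selection strength is bounded away from zero and stays below a small multiple of $n\log N$, the cooperation rate tends to one whenever the benefit exceeds the cost. With one remembered payoff, there is thus a transition from full cooperation to full defection at selection strengths of order $\log N$. At these selection strengths, a finite increase in payoff memory restores full cooperation.

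## 1 Introduction

Repeated interactions allow individuals to reward cooperation and to punish defection [1]. Evolutionary models ask whether such conditional behavior spreads when people imitate successful peers. Populations typically cycle: Tit-for-Tat (TFT) displaces defectors, more generous strategies displace TFT, and too much generosity lets defectors return [2,3]. The main quantity of interest is therefore the long-run cooperation rate, averaged over these cycles.

Usually, imitation is taken to depend on expected payoffs. Glynatsi, McAvoy and Hilbe [4] asked how much of this information is needed. In their main model, each individual remembers only the payoff of its last round. For large populations and strong selection, they showed that Generous Tit-for-Tat (GTFT) resists an unconditional defector if it forgives less than half of the time. Their simulations of 100 individuals gave cooperation rates that level off near 50% as the benefit grows. The rates fell under stronger selection and rose with additional memory.

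These observations leave open what the process selects in large populations. Related analytical work on sampled payoffs concerns games with two strategies [5,6]. Recent simulations with payoffs from a few complete games find high cooperation in large populations, and a decline under very strong selection [7]. For expected payoffs, long-run abundances have been simulated, and related to the size and robustness of equilibrium classes [8–10]. Large-population asymptotics are also known for the fixation of a given mutant [11,12]. However, with a continuum of strategies, the decisive residents and mutants themselves change with the population size.

In the following, we analyze the stationary distribution of the process in Ref. [4], for reactive strategies in the limit of long games. We prove that with one remembered payoff, sufficiently strong selection eliminates cooperation for every benefit-to-cost ratio. We also prove that cooperation becomes complete under milder selection, and that the selection strength that can be tolerated grows at least in proportion to the number of remembered games.

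## 2 Model and Methods

**Game dynamics.** A population of $N$ individuals plays repeated donation games. In each round, a cooperator pays $c$ to give $b$ to the co-player, where $b>c>0$. A reactive strategy $(p,q)\in(0,1)^2$ cooperates with probability $p$ after the co-player cooperated, and with probability $q$ otherwise. We let the continuation probability tend to one before taking any other limit. The opening move is then irrelevant, and the last round is drawn from the stationary distribution of the game. Following Ref. [13], we use the coordinates

$$\sigma=1-(p-q),\qquad \varepsilon=\frac{1-p}{\sigma}.$$

Here $\varepsilon$ is the strategy's defection rate against itself. Unconditional strategies have $\sigma=1$, and strategies close to TFT have $\sigma\approx0$.

**Evolutionary dynamics.** A random learner compares itself to a random role model. Each recalls the last-round payoffs of $n$ games against distinct, uniformly chosen co-players. A game between the two is recalled by both. If $\pi_{\rm L}$ and $\pi_{\rm RM}$ are the averages of these payoffs, the learner switches with probability

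$$\frac1{1+e^{-\beta(\pi_{\rm RM}-\pi_{\rm L})}}.$$

We allow the selection strength $\beta=\infty$, in which case the learner imitates if the role model did better, and tosses a coin after a tie. The case $n=1$ is the limited-memory model of Ref. [4].

Mutations are rare [3]. In each step, a mutant strategy $M$ is drawn uniformly from $(0,1)^2$. It replaces the resident $R$ with its fixation probability $\rho(R,M)$. This Markov chain has a unique stationary distribution $\Pi$. The long-run cooperation rate is

$$\Gamma_N=\int(1-\varepsilon)\,d\Pi .$$

All proofs are in the supplementary material.

## 3 Results

**Stability of cooperative populations.** Let $n=1$ and $\beta=\infty$, and consider a large population of GTFT players, $(p,q)=(1,q)$. Suppose a rare mutant defects against them with probability $d$. By Eq. (7) below, its chance of winning a comparison exceeds its chance of losing by

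$$d\,\big(q-(1-q)d\big).$$

For $d=1$, this is negative when $q<1/2$, which is the condition of Ref. [4]. For small $d$, however, it is positive for every $q>0$. A single defection wins one comparison, and the punishment loses at most one. The size of the punishment no longer matters.

**The collapse of cooperation.** This instability does not by itself settle the long-run outcome, because TFT-like mutants keep re-establishing cooperation. Our main result shows that defection nevertheless prevails. In both theorems below, $\zeta>0$ is a small absolute constant.

**Theorem 1.** *Consider the model of Section 2 with $n=1$ and any $b>c>0$. For all sufficiently large $N$,*

$$\frac{\log N}{\min(c,\,b-c)}\le\beta\le\infty\quad\Longrightarrow\quad\Gamma_N\le4N^{-\zeta}.$$

The proof compares two places where the population lingers. Among defectors, successive mutants cooperate ever less, and each takes longer to replace. This phase lasts at least about $N^{1.35}$ steps per cycle. Limited memory also creates a narrow wedge of cooperative strategies next to TFT, in which successive mutants become ever more cooperative and less forgiving. We show that the population spends at most about $N^{1.34}$ steps per cycle there. Neither exponent is optimized.

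**The effect of additional payoff memory.** At finite $\beta$, imitation retains some sensitivity to the size of payoff differences. Near full cooperation, the population behaves as if the cost-to-benefit ratio were

$$\kappa=\frac{\tanh(\beta c/2n)}{\tanh(\beta b/2n)}<1 .$$

Even a small gap $1-\kappa$ reverses the outcome.

**Theorem 2.** *Consider the model of Section 2 with any fixed $n\ge1$, $b>c>0$ and $\beta_0>0$. For all sufficiently large $N$,*

$$\beta_0\le\beta\le\frac{\zeta\,n\log N}{40\,(b+c)}\quad\Longrightarrow\quad\Gamma_N\ge1-4N^{-\zeta}.$$

**Corollary.** *In the model of Section 2, let $b>c>0$.*

1. *For $n=1$, $\Gamma_N\to1$ at every fixed $\beta\in(0,\infty)$, whereas $\Gamma_N\to0$ at $\beta=\infty$.*
2. *Let $\beta=K\log N$ with $K\ge1/\min(c,b-c)$. Then $\Gamma_N\to0$ for $n=1$, whereas $\Gamma_N\to1$ for every fixed $n\ge40K(b+c)/\zeta$.*

## 4 Discussion

How much payoff memory reciprocity requires depends on how strongly individuals react to what they remember. In the setting studied here, one payoff suffices for full cooperation at any fixed, finite selection strength. The plateau near 50% therefore does not persist in large populations. Yet one payoff is too little when individuals essentially register only who did better. The relevant scale is $\beta/\log N$, and a number of remembered games proportional to this ratio is enough.

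The results also show that resistance to unconditional defectors can be a misleading test. Under strong selection, the mutants that undermine GTFT are those that defect rarely.

Our bounds are asymptotic and do not give useful estimates for populations of 100 individuals. They locate the transition only up to a constant factor. We have not determined the outcome for $n\ge2$ and $\beta=\infty$. Games of bounded expected length, memory-one strategies, and memories of several rounds of the same game also remain open.

---

# Supplementary material

Section S1 collects general estimates. Sections S2 and S3 prove Theorems 1 and 2.

## S1 Description of the process

**Notation.** We put $h=N^{-\zeta}$, where $\zeta$ is chosen small enough at the end of the proofs.

- $X\lesssim Y$ means $X\le CY$ for a constant independent of $N$, $\beta$ and the strategies. We write $\asymp$ if this holds in both directions.
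- $X\lessapprox Y$ means $X\lesssim N^{C\zeta}Y$ for an absolute constant $C$.
- A quantity is *negligible* if it is $\lesssim N^{-10}$.
- $\omega,\omega_0,\omega_1$ are small positive constants. So is $\omega'$, which may change from line to line.

For $F\ge0$, let $QF(R)=\int\rho(R,M)F(M)\,dM$. The probability that the resident is replaced in one step is $\lambda=Q1$. Stationarity means

$$\int\lambda F\,d\Pi=\int QF\,d\Pi .\tag{1}$$

Since $\lambda\le1$, every set $S$ satisfies $\Pi(S)\ge\int Q1_S\,d\Pi$.

**The advantage of a mutant.** Let $R=(\varepsilon,\sigma)$ and $M=(\varepsilon',\sigma')$, so that $dM=\sigma'\,d\sigma'\,d\varepsilon'$. The feasible pairs are those with $\sigma'\max(\varepsilon',1-\varepsilon')<1$. Put $r=1-\sigma$, $\Delta=\varepsilon'-\varepsilon$, and

$$\alpha=\frac{\sigma'}{\sigma+\sigma'-\sigma\sigma'},\qquad\alpha'=\frac{\sigma}{\sigma+\sigma'-\sigma\sigma'},\qquad H=\sigma\alpha=\sigma'\alpha'=\alpha+\alpha'-1 .$$

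We only need pairs with $\min(\sigma,\sigma')\le1$, for which $\sigma'/2\le\alpha\le2$ and $\alpha'\le2$.

The two actions in a round are independent, since they descend from disjoint chains of responses. Solving the stationarity equations, the mutant and the resident defect against each other with probabilities

$$e=\varepsilon+\alpha\Delta,\qquad f=\varepsilon+r\alpha\Delta=\varepsilon'-\alpha'\Delta,\qquad\text{so that } e-f=H\Delta .$$

Let $g(u)=\tanh(\beta u/2n)$, with $g=\operatorname{sign}$ if $\beta=\infty$. When there are $j$ mutants, let $a_j$ be the expectation of $g$, evaluated at a mutant's total remembered payoff minus a resident's. The standard formula for birth–death chains [14] gives

$$\frac1\rho=\sum_{i=0}^{N-1}\prod_{j=1}^i\frac{1-a_j}{1+a_j}.\tag{2}$$

For fixed $N$ and $M$ near $(p,q)=(\frac12,\frac12)$, the numbers $1+a_j$ are bounded below uniformly in $R$. For finite $\beta$ this is clear. For $n=1$ and $\beta=\infty$, the two players may recall a common round in which the mutant defected. Doeblin's condition thus holds, and $\Pi$ exists and is unique.

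Let $A(z)$ be the same expectation when all $2n$ games are independent and each co-player is a mutant with probability $z$. For $z=j/N$, the two sampling schemes differ by $O(1/N)$ in total variation. Hence

$$a_j=A(j/N)+O(1/N).\tag{3}$$

The function $A$ is a polynomial in $z,\varepsilon,\varepsilon',e,f$ with bounded coefficients. By symmetry, it vanishes when the last four variables agree. Thus $|A|+|A'|\lesssim|\Delta|$.

**Lemma 1 (Fixation probabilities).** *Let $\max|A'|\le L\lesssim1$ and $\nu=(\sqrt{L/N}+1/N)\log^2N$. Let $B$ be a function with $|B|\le1/2$ and bounded Lipschitz constant.*

*(i) $\rho\le(2+o(1))(A(0)_++2\nu)$. If $A(0)\le-3\nu$, then $\rho$ is negligible.*

*(ii) If $A\le B$ and $\int_0^1(B+B_+^3)\le-(\log^2N)/N$, then $\rho$ is negligible.*

*(iii) Let $A\ge B$. If $\int_0^z(B-B_-^3)\ge az$ for all $z$, then $\rho\gtrsim a$. If $B(z)=L'\min(z,1-z)-O(\sqrt{L'/N})$, then $\rho\gtrsim\sqrt{L'/N}$.*

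*(iv) Suppose $A(0)>0$, $\max|A|=o(1)$, $\nu+\max A_-^3=o(A(0))$, and $\int_0^zA\gtrsim A(0)z$ for all $z$. Then $\rho\ge(2-o(1))A(0)$.*

*Proof.* Let $j_0=\min(N-1,\lfloor N\nu/L\rfloor)$. Then $\nu j_0\gtrsim\log^2N$, and $|a_j-A(0)|\le2\nu$ for $j\le j_0$. Comparing the terms $i\le j_0$ of (2) with a geometric series gives (i).

If $A\ge B$, the $i$th term of (2) is $\lesssim\exp(-2N\int_0^{i/N}\operatorname{artanh}B)$ by (3). The reverse bound holds if $A\le B$. Moreover, $B-B_-^3\le\operatorname{artanh}B\le B+B_+^3$. The last term of (2) now gives (ii), and a geometric or Gaussian sum gives (iii).

In (iv), the terms $i\le j_0$ sum to at most $(1+o(1))/(2A(0))$. The remaining terms are $\lesssim e^{-\omega'A(0)i}$, and they sum to $o(1/A(0))$. ∎

**Drift towards an edge.** The next lemma says that a region which holds the population for a long time can only be entered rarely. It is a drift argument of Foster–Lyapunov type [15].

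**Lemma 2.** *Let $x$ denote either $\varepsilon$ or $1-\varepsilon$. Let $\Sigma$ be an interval, $\chi\ge0$ a bounded function, and $0<\gamma<1$. Put*

$$T=\{x_1<x<h,\ \sigma\in\Sigma\},\qquad T^+=\{\omega x_1<x<h,\ \sigma\in\Sigma\},\qquad W=x^{-\gamma}\chi(\sigma)1_{T^+}.$$

*If $QW\ge\lambda W$ on $T$ and $\lambda\lesssim x^2$ on $T^+$, then $\int_{T^c}QW\,d\Pi\lesssim x_1^{2-\gamma}$.*

*Proof.* By (1), $\int_{T^c}QW\,d\Pi\le\int_{T^+\setminus T}\lambda W\,d\Pi\lesssim x_1^{2-\gamma}$. ∎

## S2 One remembered payoff under strong selection

Under the assumptions of Theorem 1, $g$ differs from the sign function by at most $2/N$ at every possible payoff difference. Hence (3) holds with $A$ computed for $\beta=\infty$. Throughout this section, $x=1-\varepsilon$.

### S2.1 Computing the advantage

Let $m(s,t)=s+t-2st$. Consider two players who defect with probabilities $e_1,e_2$, and whose co-players defect with probabilities $f_1,f_2$. The comparison is decided by the co-players' actions, and by the players' own actions if those agree. The expected sign of the payoff difference is therefore $f_2-f_1+(e_1-e_2)(1-m(f_1,f_2))$. Averaging over the types of the co-players gives

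$$A(z)=\Delta\Big\{H\big[1-z(1-z)m(e,f)\big]-(1-z)^2\alpha\,m(f,\varepsilon)-z(1-z)\,m(\varepsilon,\varepsilon')-z^2\alpha'm(e,\varepsilon')\Big\}.\tag{4}$$

Define

$$m_0=2\varepsilon(1-\varepsilon),\qquad\eta=m_0-\sigma,\qquad\ell=\max(\varepsilon,\sigma).\tag{5}$$

Using $\alpha+\alpha'=1+H$, we obtain from (4)

$$A(z)=-\Delta\big\{(1-z)\alpha\eta+z\alpha'(m_0-\sigma')+O(|\Delta|)\big\},\tag{6}$$

$$A(0)=-\alpha\Delta\big(\eta+r(1-2\varepsilon)\alpha\Delta\big).\tag{7}$$

### S2.2 The time spent among defectors

We apply Lemma 2 with $\Sigma=[\frac12+\omega,1]$, $\chi=1$, $\gamma=1/5$ and $x_1=N^{-3/4+\zeta}$. Let $R\in T^+$.

For a mutant with $\Delta<0$, put $d=\alpha|\Delta|\le1$. By (7), $A(0)\le d(2x+1-2\sigma)\le-\omega d$. Apply Lemma 1(i) with $L\asymp|\Delta|$. The mutant is negligible unless $|\Delta|\lesssim\log^4N/(N\sigma'^2)$, and then $\rho\lesssim\nu$. Up to logarithmic factors, these mutants contribute at most

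$$N^{-2}+N^{-1/2}\int_0^2\min\big(1,(N\sigma'^2)^{-1}\big)^{3/2}\sigma'\,d\sigma'\lesssim N^{-3/2}$$

to $\lambda$. Their contribution is thus $o(x^2)$.

A mutant with $\Delta>0$ has $\Delta<x$ and $\sigma'<1+O(x)$. By (4), $A(z)=\Delta(H+O(x))$, and $\nu=o(x)$. Write $1-\varepsilon'=\theta x$. Parts (i) and (iv) of Lemma 1 give

$$\lambda\le(1+o(1))\,x^2\!\int_0^1\!H\sigma'd\sigma',\qquad QW\ge(1-o(1))\,x^{2-\gamma}\!\int_\Sigma\!H\sigma'd\sigma'\int_\omega^{1-\omega}\!2(1-\theta)\theta^{-\gamma}d\theta,$$

the second for $R\in T$. Here $H\sigma'=\sigma\sigma'^2/(\sigma+r\sigma')$, and the denominator lies in $[\frac12,1]$. So $[\frac12,1]$ carries at least a fraction $\frac7{24}\big/(\frac7{24}+\frac1{12})=\frac79$ of the first integral. As $\omega\to0$, the integral over $\theta$ tends to $\frac{25}{18}$. Since $\frac79\cdot\frac{25}{18}>1$, Lemma 2 applies, with the bound $x_1^{1.8}\lessapprox N^{-1.35}$.

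Next consider the nearly unconditional strategies

$$U=\{1-\omega_0<\sigma<1,\ x>2h\}.$$

At $\sigma=\sigma'=1$, the expression in braces in (4) is at least $\frac12-z(1-z)\ge\frac14$. For small $\omega_0$, it is at least $\frac15$ whenever $\sigma,\sigma'\in(1-\omega_0,1)$. Mutants with such $\sigma'$ and $h/2<1-\varepsilon'<h$ therefore give $QW\gtrapprox1$ on $U$. Hence

$$\Pi(U)\lessapprox N^{-1.35}.\tag{8}$$

We call a function $F\ge0$ *small* if $\int F\,d\Pi\lessapprox N^{-1.35}$. By (1), if $1_S$ is small, then so is $Q1_S$. In particular, $\mu=Q1_U$ is small.

### S2.3 Escape from other residents

**Lemma 3.** *There is an absolute $\omega_1>0$ such that the following hold for each fixed $\omega>0$.*

*(a) If $x>3h$ and $\eta<0$, then $\mu\gtrapprox|\eta|^3$.*

*(b) If $x>3h$ and $\eta\le N^{-1/3}$, then $\mu\gtrsim\sigma^2/N$.*

*(c) If $\ell\le N^{-1/3}$, then $\mu\gtrsim N^{-5/3}$.*

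*(d) If $\sigma\le\omega_1\varepsilon$, or if $\varepsilon\le h$ and $\sigma\le(1-\omega)\varepsilon$, then $\mu\gtrsim\varepsilon^3$.*

*(e) Let $U'=\{\sigma\le\omega_1\varepsilon,\ \varepsilon\ge h^{12}\}$. If $x>3h$, $\varepsilon>h^{11}$ and $\eta>0$, then $Q1_{U'}\gtrapprox\eta^3$.*

*Proof.* We exhibit suitable mutants and use Lemma 1(iii). In (a)–(d), we take $\sigma'\in(1-\omega_0,1)$. Then $\alpha\asymp1$, $\alpha'\asymp\sigma$ and $\sigma'-m_0\ge1/3$.

(a) Take $0<\Delta<\omega'\min(|\eta|,h)$. Since $\sigma\ge|\eta|$, Eq. (6) gives $A\gtrsim\Delta|\eta|$.

(b) Take $\Delta\asymp\sigma N^{-1/3}$. By (6), $A(z)\ge\Delta(\omega'\sigma z-CN^{-1/3})$. Thus $\rho\gtrsim\sqrt{\sigma\Delta/N}\asymp\sigma N^{-2/3}$.

(c) Take $0<\Delta<N^{-2/3}$. Then $|A|\lesssim1/N$ by (6), and $\rho\gtrsim1/N$ by (2).

(d) In the first case, take $\varepsilon/3<\varepsilon'<\varepsilon/2$. Then $m(f,\varepsilon)\ge|f-\varepsilon|\gtrsim\varepsilon$, and (4) gives $A(z)\ge|\Delta|(\omega'\varepsilon(1-z)^2-2\sigma)$, with $\omega'$ independent of $\omega_1$. In the second case, take $-\omega'\varepsilon<\Delta<0$. Then (6) gives $A(z)\ge\alpha|\Delta|((1-z)m_0-\sigma-C|\Delta|)$. In both cases, $\rho\gtrsim|\Delta|\varepsilon$.

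(e) Take $\omega_1m_0/8<\sigma'<\omega_1m_0/4$ and $-\omega'm_0\eta<\Delta<0$. These mutants lie in $U'$ and have $\alpha\gtrsim m_0$. By (6), $A(z)\ge|\Delta|((1-z)\alpha\eta-C|\Delta|)$. Thus $\rho\gtrsim|\Delta|m_0\eta$, and $Q1_{U'}\gtrsim m_0^5\eta^3$. ∎

By (d), $1_{U'}$ is small, and hence so is $Q1_{U'}$. Let $\Omega=\{x>3h,\ \ell>h^{10}\}$. A point of $\Omega$ with $\eta\le N^{-1/3}$ has $\sigma\gtrsim h^{10}$. One with $\eta>N^{-1/3}$ has $\varepsilon\gtrsim h^{10}$. By (a), (b) and (e),

$$\big(|\eta|^3+1/N\big)1_\Omega\ \text{ is small.}\tag{9}$$

So $\Pi(\Omega)\lessapprox N^{-0.35}$. It remains to treat the corner $\ell\le h^{10}$. The difficult part is the wedge where $\sigma/\varepsilon$ is roughly between 1 and 2.

### S2.4 An inequality for the wedge

Let $\psi(u)=u^3+\frac14$ and $I=[1-2\omega,2+2\omega]$. For $s>0$, let $w(t)=t(s-t)_+$ and

$$Y(u,s)=\int_I\int_0^1\psi(u')\,u'\theta\;w\Big(\frac{\theta(1-\theta)u'}{u+\theta u'}\Big)\,d\theta\,du',\qquad Z(u,s)=\frac{47}{4u}\int_0^\infty w(t)(1-2ut)_+\,dt .$$

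Below, $Y$ bounds the weighted rate of replacements that stay in the wedge. The quantity $Z$ is a lower bound on the rate of all replacements.

**Lemma 4.** *(a) Let $u\in I$ and $0<t<1/(2u)$. Let $E$ be the set of $v>0$ for which $\alpha=v/(u+v)$ satisfies $\alpha>t$ and $2u\alpha^2-2\alpha+t<0$. Then*

$$\int_E(u+v)\,dv\ge\frac{47}{4u}(1-2ut).$$

*(b) For small $\omega$, there is $\Lambda<1$ such that $Y(u,s)\le\Lambda\psi(u)Z(u,s)$ whenever $u\in I$, $s>0$ and $|u+s-2|\le\omega$.*

*Proof.* (a) Put $y=\sqrt{1-2ut}$, $P_1=2u-1-y$ and $P_2=2u-1+y^2$. The conditions read $1-y^2<2u\alpha<1+y$. If $P_1\le0$, the integral is infinite. Otherwise, since $u+v=u/(1-\alpha)$,

$$u\int_E(u+v)\,dv=\frac{2u^5y(1+y)(P_1+P_2)}{P_1^2P_2^2}.$$

With $P_3=(1+y)(7-2y)$, we have $14u=5P_1+2P_2+P_3$. The weighted inequality of arithmetic and geometric means gives

$$P_1+P_2\ge3\big(P_1P_2^2/4\big)^{1/3},\qquad14u\ge(15P_1)^{1/3}\big(\tfrac{15}2P_2\big)^{4/15}\big(\tfrac52P_3\big)^{2/5}.$$

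The expression above is therefore at least $0.0588\,y(1+y)^3(7-2y)^2$. The function $(1+y)^3(7-2y)^2/y$ has logarithmic derivative at most $4-2\sqrt3-\frac47<0$ on $(0,1]$, and it equals 200 at $y=1$. This gives the lower bound $11.76\,y^2$.

(b) We prove strict inequalities for $\omega=0$ and $s=2-u$. The bounds used are continuous in $\omega,u,s$, after division by $s^3$ in the second case below. The claim then follows by compactness. We use

$$\int_1^2\psi=4,\qquad\int_1^2u\psi=6.575,\qquad\int_1^2u^2\psi<1.7\cdot6.575 .$$

Let $\Theta$ have density $2\theta$ on $(0,1)$, and put $\tau=\Theta(1-\Theta)u'/(u+\Theta u')$. Then $Y=\frac12\int\psi(u')u'\,\mathbb Ew(\tau)\,du'$.

*Case $s\ge1/4$, that is, $1\le u\le7/4$.* We have $w(t)\le(s-\frac14)t+\frac1{64}$. Jensen's inequality with weight $\theta(1-\theta)$ gives $\mathbb E\tau\le u'/(6u+3u')$. Applying it again in $u'$,

$$Y\le F_1(u):=3.2875\Big[\frac{1.7\,(7/4-u)}{6u+5.1}+\frac1{64}\Big].$$

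Replacing $w(t)$ by $t(s-t)$ in $Z$ gives

$$\psi Z\ge F_2(u):=\frac{47}{384}\Big(8-4u-\frac1u-\frac1{u^2}+\frac2{u^3}-\frac1{4u^4}\Big).$$

Both functions are convex on $[1,\frac74]$. For $F_2$, this amounts to $24u-2u^3-6u^2-5>0$. It thus suffices to compare $F_1$ with tangents of $F_2$ at the ends of two subintervals:

| | $u=1$ | $u=1.2$ | $u=1.75$ |
|---|---|---|---|
| $F_1$ is below | 0.430 | 0.302 | 0.052 |
| tangent of $F_2$ at 1 is above | 0.458 | 0.312 | |
| tangent of $F_2$ at 1.75 is above | | 0.315 | 0.054 |

*Case $s\le1/4$, that is, $7/4\le u<2$.* Solving a quadratic equation in $\theta$,

$$\mathbb P(\tau>t)=(1-t)\sqrt{(1-t)^2-4tu/u'}=:(1-t)^2y(t)$$

for $t$ up to the smaller root $t_*$ of the radicand. The other root is $1/t_*$, so $1\ge y\ge y_0:=\sqrt{1-t/t_*}$. The density of $\tau$ is

$$(1-t)\Big(y+\frac1y\Big)+\frac{2u}{u'y}\ \le\ y_0+\frac1{y_0}+\frac{2u}{u'y_0}.$$

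For $t_*\le s$,

$$\int_0^{t_*}\frac w{y_0}=t_*^2\Big(\frac{4s}3-\frac{16t_*}{15}\Big)\le\frac{25}{81}s^3,\qquad\int_0^{t_*}w\Big(y_0+\frac1{y_0}\Big)=t_*^2\Big(\frac{8s}5-\frac{128t_*}{105}\Big)\le\frac{49}{120}s^3 .$$

Both integrals decrease in $t_*$ for $t_*\ge s$, so the bounds always hold. Consequently,

$$\frac Y{us^3}\le\frac{100}{81}+\frac{49\cdot6.575}{240\,u},\qquad\frac{\psi Z}{us^3}\ge\frac{47}{24}\Big(u+\frac1{4u^2}\Big)(u-1)^2 .$$

The first bound decreases in $u$ and the second increases. At $u=7/4$, the first is below $2.002$ and the second is above $2.017$. ∎

### S2.5 The time spent in the wedge

Fix $\omega$ as in Lemma 4. The *wedge* is $\{\varepsilon\le h,\ 1-\omega\le\sigma/\varepsilon\le2+\omega\}$. Let $V=\psi(\sigma/\varepsilon)/\varepsilon$ on the part of the wedge with $\varepsilon\le h^{10}$, and $V=0$ elsewhere. Note that

$$\int_{\varepsilon'\le y}V\,dM\lesssim y^2.\tag{10}$$

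**Lemma 5.** *There are $\Lambda'<1$ and a small function $F$ with $QV\le\Lambda'\lambda V+F$. Moreover, $\lambda V\gtrsim N^{-1.34}$ wherever $V>0$.*

*Proof.* We distinguish four kinds of resident.

*Case 1: $\varepsilon>h$ and $\sigma\le\omega_1\varepsilon$, or $\varepsilon\le h$ and $\sigma>3h$.* Here $QV\lesssim1\lessapprox\mu$ by Lemma 3(d) or (a).

*Case 2: $\varepsilon>h$ and $\sigma>\omega_1\varepsilon$.* Let $V(M)>0$, so that $\alpha\lesssim h^9$, and put $d=\alpha|\Delta|$. For each $\tilde\varepsilon\in(h^3,2h^3)$, there is a unique mutant $\tilde M=(\tilde\varepsilon,\tilde\sigma)$ with the same value of $d$. We have $\sigma'\asymp\tilde\sigma\asymp\sigma d/\varepsilon$, and both have derivative $\asymp\sigma/\varepsilon$ with respect to $d$. In particular, $\tilde M\in U'$.

By (7), the two mutants have the same $A(0)$. By (4), both satisfy $A'(z)=\varepsilon^2(1+O(h))$. We claim that

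$$\rho(R,M)\lesssim\rho(R,\tilde M)+N^{-10}.$$

By Lemma 1(i), we may assume $A(0)\ge-C\varepsilon N^{-1/2}\log^2N$. For $i\le\sqrt N\log^3N/\varepsilon$, the $i$th terms of (2) for the two mutants differ by a factor $\exp(O(1+h\log^6N))\asymp1$. For larger $i$, the terms for $\tilde M$ are $\lesssim\exp(-\omega'\log^6N)$. This proves the claim.

Now integrate in the coordinates $(d,\varepsilon')$ and $(d,\tilde\varepsilon)$, in which the two mutation densities are comparable. At fixed $d$, we have $V\lesssim1/\tilde\sigma$, supported on $\varepsilon'\lesssim\tilde\sigma$. So $\int V\,d\varepsilon'\lesssim1$. It follows that $QV\lesssim h^{-3}Q1_{U'}+N^{-10}$, which is small.

*Case 3: $\varepsilon\le h$ and $\sigma\le3h$, with $R$ outside the wedge or $\varepsilon\le N^{-0.34}$.* For $V(M)>0$, Eq. (4) gives

$$|A|+|A'|\lesssim|\Delta|(\ell+\varepsilon').\tag{11}$$

If $\varepsilon'/\ell$ exceeds a large constant, then $A(0)\le-\omega'\varepsilon'^2$ by (7). By Lemma 1(i), only mutants with $\varepsilon'\lesssim\ell+N^{-1/2}\log^2N$ are non-negligible. With (10) and (11), we get $QV\lessapprox\ell^4+N^{-2}$. Outside the wedge, Lemma 3(a) and (d) give

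$$\mu\gtrapprox\ell^3.\tag{12}$$

Inside the wedge, $\ell^4\lesssim N^{-1.36}$. So the bound on $QV$ is small in both situations. Where $V>0$, Lemma 3(c) gives $\lambda V\gtrsim N^{0.34-5/3}\ge N^{-1.34}$.

*Case 4: $R$ is in the wedge and $\varepsilon>N^{-0.34}$.* As in Case 3, Eq. (11) holds and only mutants with $\varepsilon'\lesssim\varepsilon$ matter for $QV$. Put $d=-\alpha\Delta$ and $\varsigma=r(1-2\varepsilon)=1+O(h)$. Then $A(0)=d(\eta-\varsigma d)$. By Lemma 1(i), a mutant is negligible unless $d^2\lesssim\eta^2+\nu$.

Let $\bar\eta=|\eta|+N^{-1/3}$. We first bound the contribution of the term $\nu$ in Lemma 1(i).

- If $\varepsilon'\ge\varepsilon/2$, then $|d|\asymp|\Delta|$ and we may take $L\asymp\varepsilon|\Delta|$. Non-negligible mutants have $|\Delta|\lesssim\bar\eta$, a set of $V$-weighted measure $\lesssim\varepsilon\bar\eta$. On this set, $\nu\lesssim(\sqrt{\varepsilon\bar\eta/N}+1/N)\log^2N=o(\bar\eta^2)$.
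- If $\varepsilon'<\varepsilon/2$, then $d\asymp\varepsilon'$ and we may take $\nu\asymp\varepsilon N^{-1/2}\log^2N$. By (10), the contribution is $\lesssim\nu(\eta^2+\nu)=o(\varepsilon\bar\eta^3)$.

The same splitting applies to $A(0)_+\lesssim\eta^2$, which vanishes unless $|d|\lesssim|\eta|$. Hence

$$QV\le(2+o(1))\int A(0)_+V\,dM+o(\varepsilon\bar\eta^3),\qquad\int A(0)_+V\,dM\lesssim\varepsilon|\eta|^3 .\tag{13}$$

If $\varepsilon>h^{10}$, this is small by (9). So let $\varepsilon\le h^{10}$.

Suppose first that $\eta\le\omega'N^{-1/3}$. Lemma 3(b) gives $\lambda V\gtrsim\varepsilon/N$. If $\omega'$ is small enough, (13) yields $QV\le\frac12\lambda V+O(\eta_-^3)$. The last term is small by Lemma 3(a).

Suppose next that $\eta>\omega'N^{-1/3}$. We rescale by

$$u=\frac\sigma\varepsilon,\qquad s=\frac\eta{\varsigma\varepsilon},\qquad\theta=\frac{\varepsilon'}\varepsilon,\qquad v=\frac{\sigma'}{\varepsilon(1-\sigma')},\qquad t=\frac d\varepsilon .$$

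Then $u+s=2+O(h)$, $\alpha=v/(u+v)$, $t=\alpha(1-\theta)$, and $A(0)_+=\varsigma\varepsilon^2w(t)$ for $t>0$, while $A(0)\le0$ for $t\le0$. For bounded $v$,

$$dM=(1+o(1))\,\varepsilon^3v\,dv\,d\theta=(1+o(1))\,\varepsilon^3(u+v)\,dv\,dt .$$

Substituting $v=\theta u'$ in (13) gives $QV\le(2+o(1))\varepsilon^4Y(u,s)+o(\varepsilon^4s^3)$.

To bound $\lambda$ from below, we use the identity $\alpha(\varepsilon+e)+(1-\alpha)(e+\varepsilon')=\varepsilon+\varepsilon'$ in (4). For bounded $v$, it gives

$$\int_0^zA=z(1-z)A(0)+z^2\Delta\Big[H-\frac{\varepsilon+\varepsilon'}2+O(\varepsilon^2)\Big].$$

The conditions $\varepsilon'>0$ and $H<(\varepsilon+\varepsilon')/2$ are exactly those that define $E$ in Lemma 4(a).

Consider any sequence of residents along which $N\to\infty$ and $(u,s)$ converges. The limit $s=0$ is allowed; Lemma 4(a) and its proof extend to $t=0$. Fix $t/s\in(0,1)$ and $v$ in the limiting open set $E$. Then $A(0)\asymp\eta^2$, and the coefficient of $z^2$ above is $\gtrsim\eta\varepsilon\gtrsim\eta^2$. Also $|A|+|A'|\lesssim\eta\varepsilon$, so $\nu=o(\eta^2)$. Lemma 1(iv) applies. Fatou's lemma in the variables $(t/s,v)$ and Lemma 4(a) give

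$$\lambda\ge(2-o(1))\,\varepsilon^5Z(u,s).$$

Since the sequence was arbitrary, this holds uniformly. As $Z\gtrsim s^3$, Lemma 4(b) yields $QV\le(\Lambda+o(1))\lambda V$. Also $\lambda V\gtrsim\varepsilon\eta^3\gtrsim\varepsilon/N$.

In both subcases, $\lambda V\gtrsim\varepsilon/N\ge N^{-1.34}$. ∎

### S2.6 Proof of Theorem 1

By (1) and (10), $\int\lambda V\,d\Pi=\int QV\,d\Pi<\infty$. Lemma 5 then shows that $\lambda V$ is small, so $\Pi(V>0)\lessapprox N^{-0.01}$.

By (12), the points outside the wedge with $N^{-3/7}<\ell\le h^{10}$ have mass $\lessapprox N^{9/7-1.35}\le N^{-0.06}$.

It remains to treat $S=\{\ell\le N^{-3/7}\}$, which has mutation probability $\lesssim N^{-9/7}$. For $M\in S$ and any resident, Eq. (4) gives $A(0)\lesssim\sigma'+\alpha\varepsilon^2$. If $\sigma>\omega_1\varepsilon$, this is $\lesssim\sigma'$. Otherwise, $\varepsilon^2\lesssim\mu^{2/3}$ by Lemma 3(d). Hence $\rho\lesssim N^{-3/7}+\mu^{2/3}$ by Lemma 1(i). Lemma 3(c), Eq. (1) and Jensen's inequality now give

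$$N^{-5/3}\,\Pi(S)\lesssim\int Q1_S\,d\Pi\lessapprox N^{-9/7}\big(N^{-3/7}+N^{-0.9}\big),$$

so $\Pi(S)\lessapprox N^{-1/21}$.

Together with (9), these bounds show that $\Pi(x>3h)\lessapprox N^{-0.01}$. For small $\zeta$ and large $N$, this is at most $h$. Thus $\Gamma_N\le4h$. ∎

## S3 Several remembered payoffs under milder selection

We now assume the hypotheses of Theorem 2 and put $\xi=h^{1/20}$. For $|u|\le2(b+c)$, we have $g'(u)\ge(\beta/2n)e^{-\beta|u|/n}\gtrsim\xi$. Recall that $\kappa=g(c)/g(b)$, and put $k=1-\kappa$. Then $g(b)\gtrsim\xi$ and $k\gtrsim\xi$.

Near full cooperation, a player's own defection contributes $g(c)$ to a comparison, and a co-player's defection contributes $-g(b)$. Since the polynomial $A$ vanishes when $\varepsilon=\varepsilon'=e=f$, expanding at the origin gives

$$A(z)=-n\,g(b)\,\Delta\big\{(1-z)\alpha(k-\sigma)+z\alpha'(k-\sigma')\big\}+O\big(|\Delta|(\varepsilon+\varepsilon')\big).\tag{14}$$

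### S3.1 Mutants far from the resident

Because $g$ is nonlinear, distant mutants require a separate argument.

**Lemma 6.** *(a) If $\sigma'\le1$ and $\Delta\ne0$, then $-A(z)/\Delta\ge\omega'\xi\min(z,1-z)-C\sigma'$.*

*(b) If $\varepsilon\le h$, $\sigma\le(1-\omega)k$ and $\Delta>0$, then $A(0)\le-\omega'\xi^2\alpha\Delta$.*

*Proof.* Let $X_1,\dots,X_n$ be independent copies of a difference of two one-round payoffs. We reverse their signs one at a time, as in Lindeberg's replacement method. This gives

$$2\,\mathbb E\,g\Big(\sum_iX_i\Big)=\sum_i\mathbb E\,\phi_{S_i}(X_i),\qquad\phi_S(u)=g(S+u)-g(S-u),\tag{15}$$

where $S_i=\sum_{j<i}X_j-\sum_{j>i}X_j$ is independent of $X_i$. Each $\phi=\phi_S$ is odd and increasing.

With probability at least $9^{1-n}$, all $X_j$ with $j\ne i$ take their most likely value. For $i=\lceil n/2\rceil$, we then have $|S_i|\le b+c$, and so $\phi'\gtrsim\xi$ on $[0,b]$. It therefore suffices to find the sign of $\mathbb E\phi(X)$ for every $S$, and its size on this event.

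(a) Replacing $f$ by $e$ changes $A$ by $O(\sigma'|\Delta|)$. Afterwards, the two players in any game have the same defection rate. Given the co-players' types, $X=bG_1-cG_2$, where $G_1,G_2$ are independent and identically distributed on $\{-1,0,1\}$. If their probabilities are $p_-,p_0,p_+$, then

$$\mathbb E\phi(X)=(p_+-p_-)\big[p_0(\phi(b)-\phi(c))+(1-p_0)\phi(b-c)\big].$$

Here $p_+-p_-$ is the defection rate in the resident's game minus that in the mutant's game. Because $e$ lies between $\varepsilon$ and $\varepsilon'$, this difference is zero or has the sign of $-\Delta$. Its mean is $-\Delta[(1-z)\alpha+z(1-\alpha)]$. This proves (a).

(b) Put $d=\alpha\Delta$. The quotient $A(0)/d$ is a polynomial in $\varepsilon,d,r$ with bounded coefficients. Since $h=o(\xi^2)$, we may set $\varepsilon=0$. Then

$$\mathbb E\phi(X)=d\Big\{(1-d)\big[\phi(c)-r\phi(b)\big]+d\big[(1-r)\phi(c)-r\phi(b-c)\big]\Big\}.$$

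Both square brackets decrease in $r$ at rate at least $\phi(c)$, and $r-\kappa\ge\omega k\gtrsim\xi$. It thus suffices to show that they are nonpositive at $r=\kappa$. We have

$$\phi_S(u)=2g(u)J(u),\qquad J(u)=\frac{1+\cosh(\beta u/n)}{\cosh(\beta S/n)+\cosh(\beta u/n)}.$$

The function $J$ is nondecreasing on $[0,\infty)$, so $\phi(c)\le\kappa\phi(b)$. Also $J(b-c)/J(c)\ge J(0)/J(c)\ge1-g(c)^2$. By the addition formula for $\tanh$,

$$\frac{\phi(b-c)}{\phi(c)}\ge\frac{g(b-c)\big(1-g(b)g(c)\big)}{g(c)}=\frac{g(b)-g(c)}{g(c)}=\frac{1-\kappa}\kappa .\qquad∎$$

### S3.2 An inequality for the cooperative edge

**Lemma 7.** *Let $\frac58\le u\le1$, $0\le k\le1$ and $v_0=u/(2u-1)$. Then*

$$\int_{5/8}^1\frac{(v-\frac58)\,v^2\,dv}{u+v-kuv}\ \ge\ 0.38\,\Big(u-\frac58\Big)\int_0^{v_0}\frac{v^2\,dv}{u+v-kuv}.$$

*Proof.* The denominators equal $u(1+yv)$, with $y=1/u-k\in[0,1/u]$. The weight $(v-\frac58)v^2$ on $[\frac58,1]$ has mass above $0.0543$ and mean below $0.9$. By Jensen's inequality, $u$ times the left side is at least $0.0543/(1+0.9y)$.

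For $a\ge0$,

$$(3+2a)\int_0^1\frac{t^2\,dt}{1+at}-1=a\int_0^1t(2-3t)\,\frac t{1+at}\,dt\le0,$$

because $t(2-3t)$ has integral zero and changes sign from positive to negative, while $t/(1+at)$ increases. So $u$ times the integral on the right is at most $v_0^3/(3+2yv_0)$.

Since $7\cdot0.0543>0.38$, it suffices to show $3+2yv_0\ge7(u-\frac58)v_0^3(1+0.9y)$. This is linear in $y$, so we check the two endpoints.

For $y=0$, put $t=u-\frac34\in[-\frac18,\frac14]$. Then

$$3(2u-1)^3-7u^3\big(u-\tfrac58\big)=\tfrac3{512}+\tfrac9{128}t+t^2\big(\tfrac{135}{32}+\tfrac{59}8t-7t^2\big)\ge\tfrac3{512}+\tfrac9{128}t+3t^2>0.$$

For $y=1/u$, put $t=1-u\in[0,\frac38]$. Then

$$(6u-1)(2u-1)^2-7u^2(u+0.9)\big(u-\tfrac58\big)=\tfrac1{80}-\tfrac t{10}+\tfrac{13}{80}t^2+\tfrac{237}{40}t^3-7t^4\ge\tfrac1{80}-\tfrac t{10}+3t^3>0.\qquad∎$$

### S3.3 The time spent among cooperators

Write $\sigma=ku$ and $\sigma'=kv$. We apply Lemma 2 with

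$$x=\varepsilon,\qquad\Sigma=\{\tfrac58\le u\le1-\omega\},\qquad\chi=u-\tfrac58,\qquad\gamma=0.497,\qquad x_1=N^{-1+\zeta}.$$

Let $R\in T^+$, and put $P=n\,g(b)k^3(1-u)\varepsilon^2$. Then $P\gtrsim\xi^4\varepsilon^2=h^{1/5}\varepsilon^2$.

**Less cooperative mutants.** Let $\Delta>0$. If $\sigma'/\xi$ is below a small constant, we use Lemma 6(a) and Lemma 1(ii). Otherwise, Lemma 6(b) gives $A(0)\le-\omega'\xi^3\Delta$, and we use Lemma 1(i). In either case, the mutant is negligible unless $\Delta\lesssim\log^4N/(\xi^6N)$. By Lemma 1(i), $\rho$ then obeys the same bound. The total contribution to $\lambda$ is $\lesssim\log^8N/(\xi^{12}N^2)=o(P)$.

**More cooperative mutants.** Let $-\varepsilon<\Delta<0$. By (14), up to errors $O(|\Delta|\varepsilon)$,

$$A(0)=\frac{n\,g(b)\,|\Delta|\,k(1-u)\,v}{u+v-kuv},\qquad\int_0^1A=\tfrac12\,n\,g(b)\,|\Delta|\,H\Big(\frac1u+\frac1v-2\Big).$$

Here $\nu\lesssim h^{1/2}\varepsilon\log^2N$. The error in $A(0)$, the term $\nu$, and the mutants with $|\Delta|<h^{1/4}\varepsilon$ each contribute $o(P)$ to $\lambda$. Among the other mutants, those with $v>v_0+\omega$ have $H\gtrsim k$ and $\int_0^1A\le-\omega'\xi^2|\Delta|$. They are negligible by Lemma 1(ii). Hence

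$$\lambda\le(1+o(1))\,P\int_0^{v_0+\omega}\frac{v^2\,dv}{u+v-kuv}\lesssim\varepsilon^2 .$$

For $\frac58\le v\le1-\omega$ and $\varepsilon'/\varepsilon\in(\omega,1-\omega)$, Eq. (14) gives $A(z)\asymp A(0)\gtrsim\xi^2\varepsilon$ for all $z$. By Lemma 1(iv), for $R\in T$,

$$QW\ge(1-o(1))\,P\,\varepsilon^{-\gamma}\int_{5/8}^{1-\omega}\frac{(v-\frac58)v^2\,dv}{u+v-kuv}\int_\omega^{1-\omega}2(1-\theta)\theta^{-\gamma}d\theta .$$

As $\omega\to0$, the last integral tends to $2/(0.503\cdot1.503)>1/0.38$. By Lemma 7, $QW\ge\lambda W$ on $T$ for small $\omega$ and large $N$. Lemma 2 gives

$$\int_{T^c}QW\,d\Pi\lessapprox N^{-1.503}.\tag{16}$$

### S3.4 Proof of Theorem 2

As in Refs. [2,14], strategies close to TFT start the move towards cooperation. Let

$$T_0=\{h<\varepsilon<2h,\ \sigma<hN^{-1/2}\}.$$

For $R\in T_0$, take mutants with $h/4<\varepsilon'<h/2$ and $0.7<v<0.8$. By (14), $A(z)\ge\omega'\xi^2h(1-z)-Ch^2$. Lemma 1(iii) gives $QW\gtrapprox1$ on $T_0$. By (16), $\Pi(T_0)\lessapprox N^{-1.503}$.

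Now let the resident have $\varepsilon>3h$, and let $M\in T_0$. Then $\Delta\le-h$, and Lemma 6(a) gives

$$A(z)\ge|\Delta|\big(\omega'\xi\min(z,1-z)-ChN^{-1/2}\big).$$

By Lemma 1(iii), $\rho\gtrapprox N^{-1/2}$. The set $T_0$ has mutation probability $\gtrapprox1/N$. So (1) yields

$$N^{-3/2}\,\Pi(\varepsilon>3h)\lessapprox\Pi(T_0)\lessapprox N^{-1.503}.$$

Thus $\Pi(\varepsilon>3h)\lessapprox N^{-0.003}$. The powers of $h$ hidden in this bound do not depend on $n,b,c$ or $\beta_0$. For a sufficiently small absolute $\zeta$ and large $N$, the bound is at most $h$. Hence $1-\Gamma_N\le4h$. ∎

## References

1. Trivers, R. L. The evolution of reciprocal altruism. *Q. Rev. Biol.* **46**, 35–57 (1971).
2. Nowak, M. A. & Sigmund, K. Tit for tat in heterogeneous populations. *Nature* **355**, 250–253 (1992).
3. Imhof, L. A. & Nowak, M. A. Stochastic evolutionary dynamics of direct reciprocity. *Proc. R. Soc. B* **277**, 463–468 (2010).
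4. Glynatsi, N. E., McAvoy, A. & Hilbe, C. Evolution of reciprocity with limited payoff memory. arXiv:2311.02365 (2023).
5. Traulsen, A., Nowak, M. A. & Pacheco, J. M. Stochastic payoff evaluation increases the temperature of selection. *J. Theor. Biol.* **244**, 349–356 (2007).
6. Hauert, C. & Miękisz, J. Effects of sampling interaction partners and competitors in evolutionary games. *Phys. Rev. E* **98**, 052301 (2018).
7. Nowak, M. A. Simple evolution drives direct reciprocity to maximum payoff in social dilemmas. arXiv:2608.06147 (2026).
8. Stewart, A. J. & Plotkin, J. B. Collapse of cooperation in evolving games. *Proc. Natl Acad. Sci. USA* **111**, 17558–17563 (2014).
9. Baek, S. K., Jeong, H.-C., Hilbe, C. & Nowak, M. A. Comparing reactive and memory-one strategies of direct reciprocity. *Sci. Rep.* **6**, 25676 (2016).
10. Lesigang, F., Hilbe, C. & Glynatsi, N. E. Characterisation of reactive Nash equilibria in repeated additive games. arXiv:2606.27653 (2026).
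11. Antal, T. & Scheuring, I. Fixation of strategies for an evolutionary game in finite populations. *Bull. Math. Biol.* **68**, 1923–1944 (2006).
12. Sample, C. & Allen, B. The limits of weak selection and large population size in evolutionary game theory. *J. Math. Biol.* **75**, 1285–1317 (2017).
13. Nowak, M. A. & Sigmund, K. The evolution of stochastic strategies in the prisoner's dilemma. *Acta Appl. Math.* **20**, 247–265 (1990).
14. Nowak, M. A., Sasaki, A., Taylor, C. & Fudenberg, D. Emergence of cooperation and evolutionary stability in finite populations. *Nature* **428**, 646–650 (2004).
15. Meyn, S. P. & Tweedie, R. L. *Markov Chains and Stochastic Stability*, 2nd edn (Cambridge University Press, 2009).
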